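# On Solution Functions of Linear Programs: Universal Approximation from One Feasible Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the universal approximation theorem of Jin, Khattar, Kaushik, Sel, and Jia for solution functions of linear programs (LPs). We show that *(1)* the theorem follows in a few lines once Taylor's inequality is itself read as an LP in two variables, *(2)* a similar argument works when only function values are observed, and *(3)* their companion theorem on Sobolev classes, originally proved with $2k$ layers of LPs, holds for a single LP whose number of variables is independent of the accuracy. In each proof the true function value is feasible, and one constraint near the input then bounds the error. Taylor's theorem is the only approximation result used.

## 1 Introduction

An optimization problem whose data depend on an input $x\in X=[0,1]^d$ defines a *solution function*
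$$
x\longmapsto \operatorname*{arg\,min}_{\zeta\in R(x)}\; g(\zeta;x).
$$
Jin et al. (2023, Theorem 1) proved that every $f\in C^2(X)$ is within $\epsilon$ of the solution function of an LP with $d+1$ variables and $\mathcal O((d/\epsilon)^{d/2})$ constraints. (Their $n_x$ is our $d$.) Their Theorem 2 treats smoothness of order $k$ by stacking LPs in layers. We ask:

**(1)** How little is needed to prove the approximation theorem?

**(2)** Does higher smoothness require more than one layer?

### 1.1 Why should there be a shorter proof?

The existing route builds an approximant first and looks for an LP afterwards. It splits $f$ into a difference of convex (DC) functions and approximates each part by a maximum of affine functions. It then adds the errors and encodes the difference of the two maxima as an LP solution.

Taylor's inequality, however, is almost an LP already. It is linear in $x$, $f(x)$, and $\|x\|^2$. If we replace the last two quantities by variables, we obtain an LP for which we know a feasible point. That is enough to bound the error, with no intermediate approximant to analyze or encode.

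### 1.2 Contributions

- We prove Theorem 1 of Jin et al. with no DC decomposition, no approximation theorem for convex functions, and no representation lemma. The LP has two variables and a unique optimizer, and the input enters only its right-hand side (Theorem 1).
- We give a variant with $d+1$ variables and one constraint per observed value of $f$ (Proposition 1).
- We prove Theorem 2 of Jin et al. at depth one and within their width bounds, using no bump functions or multiplication layers (Theorem 2).

Their results on stratification and covering numbers are not considered here.

### 1.3 Related work

**Max-affine and DC approximation.** Jin et al. approximate each convex part by the method of Bronshteyn and Ivanov (1975), in the form given by Balázs, György, and Szepesvári (2015). This pulls a net back through the map $x\mapsto x+t\nabla\phi(x)$. For smooth targets an ordinary grid suffices. The closest work is Balázs (2026, Theorem 23 and Section 5.3), who bounds the error of envelopes of quadratics and deduces approximation results for differences of max-affine functions. Such envelopes appear earlier in global optimization (Breiman and Cutler 1993). The function that our LP computes is a first-order version of the interpolant of Siahkamari et al. (2020, Proposition 3); see Remark 1.

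**Inverse parametric programming.** Hempel, Goulart, and Lygeros (2013) show that every scalar continuous piecewise affine function is a linear image of the solution of an LP with at most two variables. The shortest earlier proof we can assemble therefore has three stages: approximate $f$ by an envelope of quadratics, approximate their common quadratic term by a max-affine function, and apply this representation. The two-variable bound can also be obtained that way. Our contribution in Theorem 1 is the argument, which replaces the three stages by one comparison with a feasible point.

**Linearization.** Treating $\|x\|^2$ as a new coordinate is the lifting of computational geometry (Edelsbrunner and Seidel 1986). Replacing monomials by variables is standard in polynomial optimization (Sherali and Tuncbilek 1992). Comparing a minimizer with the feasible truth is a familiar step in signal recovery (Candès, Romberg, and Tao 2006).

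**Layered architectures.** Jin et al. follow Yarotsky (2017) in joining local Taylor polynomials by a partition of unity. We keep the Taylor polynomials and drop the partition. We form products of parameters through auxiliary variables, as Agrawal et al. (2019) do.

## 2 Preliminaries

### 2.1 Model classes

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the uniform norm on $X$. Divide $X$ into $N^d$ cubes of side $1/N$, and let $G_N$ be the set of their centers. Every $x\in X$ lies within distance $\rho=\sqrt d/(2N)$ of a point of $G_N$.

For $f\in C^2(X)$, let $M>0$ bound the spectral norm of the Hessian on $X$. Put $\lambda=M/2$ and $\ell_a(x)=f(a)+\nabla f(a)^\top(x-a)$. Taylor's theorem gives
$$
|f(x)-\ell_a(x)|\le\lambda\|x-a\|^2=\lambda\big(\|x\|^2-2a^\top x+\|a\|^2\big),\qquad a,x\in X. \tag{1}
$$

For $k\ge1$, let $F_{k,d}$ be the unit ball of $\mathcal W^{k,\infty}(X)$. Its members have all partial derivatives of order at most $k$ essentially bounded by $1$, and we identify them with their $C^{k-1}$ representatives.

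### 2.2 Parametrized linear programs

An LP is in *standard form* if it reads $\min\{c^\top\zeta: A\zeta\le b+Ux\}$ with $A,b,c,U$ fixed. Jin et al. allow the wider class given by disciplined parametrized programming (DPP), in which a parameter may multiply a variable but not another parameter. Theorem 1 needs only the standard form.

To compare a solution with a scalar target, we designate one variable $z$ as the output and write $\pi(x)$ for its value at the optimum. A constraint $|u|\le v$ counts as two linear inequalities.

## 3 Approximation through the lens of feasibility

In (1), replace $f(x)$ by a variable $z$ and $\|x\|^2$ by a variable $t$, and minimize $t$:
$$
\boxed{\ \min_{z,\,t}\ t\quad\text{s.t.}\quad |z-\ell_a(x)|\le\lambda\big(t-2a^\top x+\|a\|^2\big)\quad\text{for all }a\in G_N.\ } \tag{2}
$$

**Theorem 1 (Approximation of $C^2$).** *Let $f\in C^2(X)$, $\epsilon>0$, and $N=\lceil\frac12\sqrt{Md/\epsilon}\,\rceil$. Then (2) is a standard-form LP with $2\le d+1$ variables and at most*
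$$
2\max\{1,\,Md/\epsilon\}^{d/2}
$$
*constraints. It has a unique optimizer for every $x\in X$, and $\|f-\pi\|_\infty\le\epsilon$.*

The proof, in Appendix A.1, rests on the feasibility of $(f(x),\|x\|^2)$. The optimal $t$ is therefore at most $\|x\|^2$, so the optimal $z$ satisfies the same Taylor inequalities as $f(x)$ at all grid points.

As in the original theorem, the constant in $\mathcal O((d/\epsilon)^{d/2})$ depends on the target. The original proof gives $2(144Ld/\epsilon)^{d/2}+1$ constraints, where $L$ bounds the subgradients in a DC decomposition. That proof also applies to nonsmooth differences of Lipschitz convex functions, which lie outside the theorem's statement and which we do not treat.

Program (2) uses gradients of $f$, just as the original construction uses subgradients of the convex parts. Jin et al. motivate their theorem by regression, where only values are observed. For that setting we make the slope a variable. With $V_N=\{0,\frac1N,\dots,1\}^d$, consider the DPP-compliant LP
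$$
\max_{z\in\mathbb R,\ p\in\mathbb R^d}\ z\quad\text{s.t.}\quad z\le f(a)+(p-\lambda a)^\top(x-a)\quad\text{for all }a\in V_N. \tag{3}
$$

**Proposition 1 (Approximation from values).** *Let $f\in C^2(X)$ and $N\ge1$. Program (3) has $d+1$ variables and $(N+1)^d$ constraints. For every $x\in X$ it attains its optimum, and*
$$
f(x)\le\pi(x)\le f(x)+Md/N^2 .
$$

Here the output $z$ is unique because it is the optimal value, although $p$ need not be. Taking $N=\lceil\sqrt{Md/\epsilon}\,\rceil$ recovers the rate of Theorem 1.

## 4 The role of depth, revisited

Fix $k\ge1$ and $\epsilon>0$, and set
$$
D=\binom{k+d}{d},\qquad N=\Big\lceil d\,(k!\,\epsilon)^{-1/k}\Big\rceil .
$$
Theorem 2 of Jin et al. provides one LP architecture that approximates every $f\in F_{k,d}$ within $\epsilon$ by a choice of weights. It has depth at most $2k$, and each layer has at most $(1+D)N^d$ variables and $(2d+2+2D)N^d$ constraints.

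Their layers serve to compute products. A single LP can already do this: the equalities $y_0=1$, $y_1=xy_0$, $y_2=xy_1,\dots$ are DPP-compliant and force $y_j=x^j$. Taylor inequalities of any order can thus be imposed directly as constraints.

**Theorem 2 (One layer suffices).** *There is a DPP-compliant LP with input $x$ and weights $\theta$, whose structure depends only on $k$, $d$, and $\epsilon$, such that:*

*(a) for each $f\in F_{k,d}$, some choice of $\theta$ gives a unique optimizer at every $x\in X$ and $\|f-\pi\|_\infty\le\epsilon$;*

*(b) it has $1+D$ variables, $D$ equality constraints, and $N^d$ inequality constraints.*

Even if each equality counts twice, there are $N^d+2D\le(2d+2+2D)N^d$ constraints. Theorem 2 therefore implies the original statement, with depth $1$ and with the factor $N^d$ removed from the number of variables.

## 5 Conclusion

Both approximation theorems of Jin et al. follow from imposing Taylor inequalities as constraints and noting that the target satisfies them. One LP suffices at every order of smoothness, and higher accuracy requires only more constraints.

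## Appendix A: Proofs for "Approximation through the lens of feasibility"

### A.1 Proof of Theorem 1

Fix $x\in X$. Each linear inequality in (2) is a lower bound on $\lambda t+z$ or on $\lambda t-z$, and the objective is a positive multiple of the sum of these two coordinates. So there is a unique optimizer $(z^*,t^*)$, at which each coordinate equals its largest lower bound.

By (1), the point $(f(x),\|x\|^2)$ is feasible, so $t^*\le\|x\|^2$. Let $a\in G_N$ be nearest to $x$. The constraint at $a$ gives $|z^*-\ell_a(x)|\le\lambda\|x-a\|^2$. Together with (1), this yields
$$
|z^*-f(x)|\le2\lambda\|x-a\|^2\le\frac{Md}{4N^2}\le\epsilon .
$$
There are $2N^d$ constraints, and $N\le\max\{1,\sqrt{Md/\epsilon}\}$ because $\lceil s/2\rceil\le\max\{1,s\}$ for $s>0$. ∎

**Remark 1.** With $q_a(x)=\lambda(2a^\top x-\|a\|^2)$, the solution is
$$
\pi=\tfrac12\max_{a\in G_N}(q_a+\ell_a)-\tfrac12\max_{a\in G_N}(q_a-\ell_a).
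$$
Replacing $\ell_a$ by the constant $f(a)$ gives the form used by Siahkamari et al. (2020). The error bound above does not use this formula.

**Remark 2.** If exactly $d+1$ variables are wanted, add $d-1$ variables constrained to be zero. In standard form, one variable is not enough. Its solution function would be a maximum or a minimum of affine functions, hence convex or concave. Such functions cannot converge uniformly to $\sin(2\pi x_1)$.

### A.2 Proof of Proposition 1

Fix $x\in X$ and put $p_0=\nabla f(x)+\lambda x$. At $p=p_0$, the right-hand side of the constraint indexed by $a$ equals
$$
r_a=f(x)+\big(f(a)-\ell_x(a)\big)+\lambda\|x-a\|^2 .
$$
By (1) with $a$ and $x$ exchanged, $f(x)\le r_a\le f(x)+M\|x-a\|^2$. In particular, $(f(x),p_0)$ is feasible.

Now let $(z,p)$ be any feasible point. Define $a\in V_N$ by rounding $x_i$ up to a multiple of $1/N$ if $(p-p_0)_i\ge0$, and down otherwise. Then $(p-p_0)^\top(x-a)\le0$ and $\|x-a\|^2\le d/N^2$, so
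$$
z\le r_a+(p-p_0)^\top(x-a)\le f(x)+Md/N^2 .
$$
The LP is feasible and bounded, so it attains its optimum, which lies in the stated interval. ∎

**Remark 3.** Geometrically, (3) evaluates the lower convex hull of the data $(a,f(a)+\lambda\|a\|^2)$ at $x$ and subtracts $\lambda\|x\|^2$. Taking slopes as variables is the usual device in convex interpolation (Boyd and Vandenberghe 2004, Section 6.5.5).

## Appendix B: Proof for "The role of depth, revisited"

### B.1 Proof of Theorem 2

**The inequality.** Let $f\in F_{k,d}$, and let $P_a$ be its Taylor polynomial of degree $k-1$ at $a\in G_N$. Put $s=\|x-a\|/\rho$ and $\eta=(d/(2N))^k/k!$. By the choice of $N$, we have $\eta\le2^{-k}\epsilon$. Taylor's theorem and the Cauchy–Schwarz inequality give
$$
|f(x)-P_a(x)|\le\sum_{|\alpha|=k}\frac{|(x-a)^\alpha|}{\alpha!}=\frac{\|x-a\|_1^k}{k!}\le\eta s^k .
$$
The first inequality passes from smooth functions to $F_{k,d}$ by mollification when $x$ is interior, and then to the boundary by continuity. Define
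$$
w_a(x)=\begin{cases}\eta s^k,&k\text{ even},\\[2pt] \eta\,(s^{k-1}+s^{k+1})/2,&k\text{ odd}.\end{cases}
$$
Only even powers of $s$ occur, so $w_a$ is a polynomial in $x$ of degree at most $k+1$. It does not depend on $f$. Since $2s\le1+s^2$,
$$
|f-P_a|\le w_a\ \text{ on }X,\qquad\text{and}\qquad w_a(x)\le\eta\ \text{ whenever }\|x-a\|\le\rho. \tag{4}
$$

**The program.** The variables are $z$ and the $D$ scalars $y_\alpha$ indexed by multi-indices with $|\alpha|\le k$. For $\alpha\ne0$, let $i=i(\alpha)$ be the first index with $\alpha_i>0$, and let $e_i$ be the $i$-th unit vector. Impose the $D$ equalities
$$
y_0=1,\qquad y_\alpha=x_i\,y_{\alpha-e_i}\quad(1\le|\alpha|\le k). \tag{5}
$$
For $|\alpha|=k+1$, use $y_\alpha$ as an abbreviation for the expression $x_i\,y_{\alpha-e_i}$. By induction on $|\alpha|$, the only solution of (5) is $y_\alpha=x^\alpha$.

For a polynomial $Q=\sum_\alpha c_\alpha x^\alpha$ of degree at most $k+1$, write $Q[y]=\sum_\alpha c_\alpha y_\alpha$. The LP is
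$$
\min_{z,\,y}\ z\quad\text{s.t.}\quad\text{(5)}\quad\text{and}\quad z\ge P_a[y]-w_a[y]\quad\text{for all }a\in G_N .
$$
It has the size stated in (b). The weights $\theta$ are the coefficients of the $P_a$, and they multiply only variables $y_\alpha$ with $|\alpha|\le k-1$. The coefficients of the $w_a$ are constants. No two parameters are multiplied, so the LP is DPP-compliant.

**The error.** Fix $x\in X$. The equalities determine $y$, and the remaining constraints are the finitely many lower bounds $z\ge P_a(x)-w_a(x)$. Hence there is a unique optimizer. By (4), the value $z=f(x)$ is feasible. Taking $a\in G_N$ nearest to $x$, we get
$$
f(x)\ \ge\ \pi(x)\ \ge\ P_a(x)-w_a(x)\ \ge\ f(x)-2w_a(x)\ \ge\ f(x)-2\eta\ \ge\ f(x)-\epsilon .
$$
This proves (a). ∎
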